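\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cond}{cond}
\newcommand\cE{\mathcal{E}}
\newcommand\ta{\tilde{a}}
\newcommand\bO{\overline{\Omega}}

\begin{document}

\title[Trading a penalty for corners]
{Trading a penalty for corners: sharp bounds for BDDC and FETI-DP with point constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the condition number of BDDC, which is also the largest eigenvalue of Dirichlet-preconditioned FETI-DP, depends on the number $m$ of corner (point) constraints per subdomain.
We use linear elements on quasi-uniform meshes and take $m$ above a fixed constant.
For the Laplacian on a grid of squares or cubes with two adjacent interior subdomains, the best placement of the corners gives the order $1+m^{-1}(1+\ln(H/h))^2$ in two dimensions and $1+m^{-1}(H/h)(1+\ln(H/h))$ in three.
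An explicit placement achieves these upper bounds on shape-regular polyhedral subdomains with arbitrary coefficient jumps between them, and also for three-dimensional compressible elasticity.
For the three-dimensional Neumann Laplacian on irregular subdomains with boundedly many neighbors and uniformly bounded $H^1$ extensions, the optimal order is $1+\kappa_0/m$.
Here $\kappa_0$ is the condition number for any choice of boundedly many corners per subdomain that ties all touching subdomains.
The proofs rest on a rule that converts a nodal penalty term into corners.
\end{abstract}

\maketitle

Lee and Park~\cite{LP:2009,LP:2012,LP:2017} added a penalty on the interface jumps to the FETI-DP method~\cite{FLLPR:2001}.
The resulting dual operator has a condition number bounded independently of the subdomain size $H$ and the mesh size $h$, but the penalty couples the subdomains along the whole interface.
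Without it they are coupled only at their vertices, and Lee, Park, and Park~\cite{LPP:2020} bound the condition number of the unpreconditioned operator by $(H/h)(1+\ln(H/h))$ in dimension $d=2$ and by $(H/h)^2$ for $d=3$.
This leaves the question of how much coupling a given condition number requires.

We answer it for coupling through \emph{corners}, by which we mean arbitrary interface nodes at which continuity is imposed exactly.
Set
\begin{equation*}
L=1+\ln\frac Hh,\qquad
R=\begin{cases} L & \textrm{for } d=2,\\ h^{-1} & \textrm{for } d=3,\end{cases}
\qquad
\Lambda=RH^{d-2}L=\begin{cases} L^2 & \textrm{for } d=2,\\ \frac Hh L & \textrm{for } d=3,\end{cases}
\end{equation*}
and let $\kappa(\Pi)$ be the condition number of the standard BDDC method~\cite{D:2003} with the corner set $\Pi$.
Consider the Laplacian on a grid of squares or cubes with two adjacent interior subdomains.
Propositions~\ref{Prop:lower} and~\ref{Prop:poly} show that, for all $m$ above a fixed constant,
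\begin{equation}\label{law}
\min\{\kappa(\Pi): \Pi \textrm{ has at most $m$ corners per subdomain}\}\approx 1+\frac{\Lambda}{m}.
\end{equation}
In three dimensions, therefore, about $(H/h)/L$ corners are necessary and sufficient for the usual bound $L^2$.
About $(H/h)L$ corners, out of the $(H/h)^2$ interface nodes of a subdomain, are necessary and sufficient for a bounded condition number.
The upper bound holds on shape-regular polyhedral subdomains with arbitrary coefficient jumps between them, and for compressible elasticity with $d=3$ (Proposition~\ref{Prop:elast}).
Proposition~\ref{Prop:irregular} treats irregular subdomains with an extension property, with a matching lower bound for the three-dimensional Neumann Laplacian.
Propositions~\ref{Prop:F} and~\ref{Prop:coarse} concern the unpreconditioned operator and the enlarged coarse problem.

The earlier estimates for point constraints that we know of use the subdomain vertices.
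For $d=2$ the bound $L^2$ is due to Mandel and Tezaur~\cite{MT:2001}; it was shown to be sharp in~\cite{B:2003} and extended to irregular subdomains in~\cite{KRW:2008}.
For $d=3$ the classical bound is $(H/h)L^2$; see~\cite{KWD:2002} and~\cite[Section~6.4]{TW:2005}.
Rules for selecting corners were proposed in~\cite{L:2003,SCBN:2012}.
\v{S}\'istek et al.~\cite{SCBN:2012} observed numerically that many corners can substitute for averages, and that randomly added corners help only slowly after an initial drop.
Our lower bounds concern point constraints only.
A bounded number of edge averages and moments already gives $L^2$~\cite{KWD:2002,KW:2006}, and constraints computed from local eigenproblems give a bound in terms of a chosen tolerance~\cite{KKR:2016}.
The corners constructed here require no eigenproblem.

We now fix the setting.
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz polyhedron with a shape-regular quasi-uniform simplicial mesh of maximal diameter $h$.
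It is divided into at least two connected subdomains $\Omega_j$, which are unions of elements and have diameters $\lesssim H$, where $H\geq h$.
Each $\bO_j$ meets at most $\nu$ of the closed subdomains, itself included.
We assume that every $v\in H^1(\Omega_j)$ has an extension $V\in H^1_{\mathrm{loc}}(\mathbb{R}^d)$ with
\begin{equation}\label{ext}
|V|_{H^1(\mathbb{R}^d)}\leq C_0|v|_{H^1(\Omega_j)}.
\end{equation}
This holds for uniform domains, which may have fractal boundaries, with $C_0$ depending only on the uniformity constant~\cite{J:1981,KRW:2008}.
The constants in $\lesssim$, $\gtrsim$, and $\approx$ depend only on $\nu$, $C_0$, the mesh regularity, and the further bounds assumed below.
They do not depend on $H$, $h$, the corners, the coefficients, or the number of subdomains.

The equation is $-\nabla\cdot(\rho\nabla u)=f$ with a constant $\rho=\rho_j>0$ on each $\Omega_j$.
A homogeneous Dirichlet condition is imposed on a union $\Gamma_D$ of closed boundary faces of the mesh, and a natural condition elsewhere.
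If $\Gamma_D$ is empty, norms and inverses are taken modulo constants.
A subdomain is \emph{floating} if its closure does not meet $\Gamma_D$.
Let $\Gamma_{ik}$ be the set of nodes in $\bO_i\cap\bO_k$, $i\neq k$, and let $\Gamma$ be the union of these sets.
Let $\Gamma_i$ be the set of nodes of $\bO_i$ in $\Gamma\cup\Gamma_D$.
We assume that some node lies outside $\Gamma\cup\Gamma_D$.

A \emph{corner set} is a set $\Pi\subset\Gamma$ that meets every nonempty $\Gamma_{ik}$.
Let $X_j$ be the space of continuous piecewise linear functions on $\bO_j$, with nodal basis functions $\phi_x$.
The space $X_\Pi$ consists of all $v=(v_j)\in\prod_jX_j$ that vanish on $\Gamma_D$ and are continuous at the nodes of $\Pi$.
It carries the energy
\begin{equation*}
\ta(v,v)=\sum_j\rho_j|v_j|_{H^1(\Omega_j)}^2,
\end{equation*}
whose matrix we denote by $\tilde A$.
For a function $g$ on $\Gamma_i$, let $|g|_i$ be the $H^1(\Omega_i)$-seminorm of its discrete harmonic extension, that is, the least seminorm of an extension in $X_i$.

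The standard scaling is $\delta_k(x)=\rho_k/\sum_{l:\,x\in\bO_l}\rho_l$ at the nodes of $\bO_k$, and $\delta_k(x)=0$ at all other nodes.
It satisfies
\begin{equation}\label{scaling}
\rho_i\delta_k(x)^2\leq\min\{\rho_i,\rho_k\}\quad\textrm{for }x\in\Gamma_i,\ k\neq i.
\end{equation}
Let $(Pv)_i$ be the discrete harmonic function with the values $\sum_{k\neq i}\delta_k(v_i-v_k)$ on $\Gamma_i$.
Then $E=I-P$ projects $X_\Pi$ onto the continuous functions, and the BDDC preconditioner for the assembled stiffness matrix is $E\tilde A^{-1}E^T$.
With operator norms induced by $\ta$, the extreme eigenvalues of the preconditioned matrix are $1$ and
\begin{equation*}
\kappa(\Pi)=\|E\|^2=\max\{1,\|P\|^2\}.
\end{equation*}
FETI-DP with the Dirichlet preconditioner has the same eigenvalues, except possibly for $0$ and $1$; see~\cite{MDT:2005,MS:2007}.

We begin with what corners cannot achieve.
By a face we mean a face of dimension $d-1$.
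For an open face $G$ of a square, cube, or shape-regular simplex of size $H$, we give its nodes the weights
\begin{equation}\label{weights}
w_x=\frac{h^{d-1}}{h+\dist(x,\partial G)},
\end{equation}
and write $W_G=\sum_{x\in G}w_x$ and $\|g\|_G^2=\sum_{x\in G}w_x|g(x)|^2$.
Comparison with an integral gives $W_G\lesssim H^{d-2}L$, and $W_G\approx H^{d-2}L$ once $H/h$ exceeds a constant.
We call a projection $E$ of $X_\Pi$ onto the continuous functions \emph{facewise} if the values of $Ev$ at the nodes of each open interface face depend only on the values of $v$ at these nodes.
Every nodal scaling and the deluxe scaling give facewise projections.

% Proposition: lower bounds
\begin{proposition}\label{Prop:lower}
Let $\rho=1$, and let the subdomains form a Cartesian grid of squares or cubes of side $H$.
Suppose that two of them share a face and do not touch $\partial\Omega$.
\begin{itemize}
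\item[(i)] If $\Pi$ has at most $m$ corners per subdomain, then every facewise projection satisfies $\|E\|^2\gtrsim 1+\Lambda/m$.
\item[(ii)] Let $d=3$, $H>h$, and $0<p<1$.
Let $\Pi$ contain the subdomain vertices in $\Gamma$, and each other node of $\Gamma$ with probability $p$.
Put $L_p=\ln\min\{p^{-1/2},H/h\}$.
With probability at least $1-C/L_p$, every facewise projection satisfies $\|E\|^2\gtrsim L_p^2$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $\|E\|\geq1$, we may assume that $H/h$, and in (ii) also $L_p$, exceeds a large constant.
Let $\Omega_1$ and $\Omega_2$ be the two subdomains and $G$ their common face.
We claim that
\begin{equation}\label{test}
\|\chi\|_G^2\lesssim\|E\|^2\,|\chi|_{H^1(\Omega_1\cup\Omega_2)}^2
\end{equation}
for every continuous finite element function $\chi$ on $\bO_1\cup\bO_2$ that vanishes at the corners.

For $l=1,2$, let $v^{(l)}\in X_\Pi$ equal $\chi$ on $\Omega_l$ and zero on all other subdomains.
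At the nodes of $G$, the sum $v^{(1)}+v^{(2)}$ agrees with a continuous function, so $Ev^{(1)}+Ev^{(2)}=\chi$ there.
The function $u=Ev^{(1)}$ vanishes at the nodes of the other open faces of $\Omega_2$.
Hence it vanishes on the part $Z$ of these faces at distance more than $h$ from their boundaries.
For $x\in G$ and $t=h+\dist(x,\partial G)$, a subset of $Z$ of measure $\gtrsim t^{d-1}$ lies within distance $\lesssim t$ of $x$.
Therefore
\begin{equation*}
\|u\|_G^2\lesssim\int_G\frac{|u(x)|^2\,dx}{h+\dist(x,\partial G)}
\lesssim\int_G\int_Z\frac{|u(x)-u(y)|^2}{|x-y|^d}\,dy\,dx
\lesssim|u|_{H^1(\Omega_2)}^2,
\end{equation*}
where the last step is the trace theorem.
The right-hand side is at most $\|E\|^2|\chi|_{H^1(\Omega_1)}^2$.
The same argument applies to $Ev^{(2)}$, and~\eqref{test} follows.

To prove (i) for $d=3$, let $\chi$ equal $0$ at the corners and $1$ at all other nodes.
Its energy is $\lesssim mh$.
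Since $w_x\leq h$, we obtain
\begin{equation*}
HL\lesssim W_G\leq\|\chi\|_G^2+mh\lesssim mh\|E\|^2.
\end{equation*}
For $d=2$, let $\chi$ be the nodal interpolant of $\min_c\zeta(|x-c|)$, where $c$ runs over the corners in $\bO_1\cup\bO_2$ and
\begin{equation*}
\zeta(t)=\min\left\{1,\frac{2\ln_+(t/h)}{\ln(H/h)}\right\}.
\end{equation*}
On each element, the squared Lipschitz constant of the minimum is at most the sum of those of the functions $\zeta(|x-c|)$.
Thus the energy of $\chi$ is $\lesssim m/L$.
We have $\chi=1$ at all but $O(m(H/h)^{1/2})$ nodes of $G$.
The nodes of $G$ at distance at least $H^{3/4}h^{1/4}$ from $\partial G$ have total weight $\gtrsim L$, and each has weight at most $(h/H)^{3/4}$.
Hence
\begin{equation*}
L\lesssim\|\chi\|_G^2+m(h/H)^{1/4}\lesssim\frac mL\|E\|^2.
\end{equation*}

To prove (ii), fix an edge $e$ of $G$ and put $s=h\exp(L_p)$.
Let $\chi_0$ be the nodal interpolant of $\ln_+(s/\max\{h,\dist(x,e)\})$ on $\bO_1\cup\bO_2$.
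Its energy is $\lesssim HL_p$.
The nodes of $G$ within distance $\sqrt{sh}$ of $e$ have total weight $\gtrsim HL_p$, and $\chi_0\geq L_p/2$ at each of them.
So $\|\chi_0\|_G^2\gtrsim HL_p^3$.
Put $Y=h\sum_c\chi_0(c)^2$, with the sum over the corners in $\bO_1\cup\bO_2$.
As $\chi_0$ is nonzero at $O(Hs/h^2)$ interface nodes,
\begin{equation*}
\mathbb{E}Y\lesssim hL_p^2\left(1+\frac{pHs}{h^2}\right)\leq hL_p^2+H\sqrt p\,L_p^2\lesssim H.
\end{equation*}
By Markov's inequality, $Y\leq HL_p$ with probability at least $1-C/L_p$.
In that event $\chi=\chi_0-\sum_c\chi_0(c)\phi_c$ has energy $\lesssim HL_p$ and satisfies $\|\chi\|_G^2\geq\|\chi_0\|_G^2-Y\gtrsim HL_p^3$.
Now apply~\eqref{test}.
\end{proof}

By (ii), about $\Lambda$ uniformly random corners per subdomain leave a condition number $\gtrsim L^2$ in three dimensions, with probability tending to one as $H/h\to\infty$.
The placement therefore matters in~\eqref{law}.
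We shall place the corners along a space-filling curve.

Let $\Sigma$ be a set of nodes of $\bO_j$.
Enclose it in a cube of side $2^Nh\approx H$, and divide this cube into cells of side $h$.
The Hilbert curve~\cite[Chapter~2]{S:1994} orders the cells so that consecutive cells share a face and the cells of each dyadic subcube are consecutive.
Assign to each $x\in\Sigma$ a cell $q(x)$ containing it, and order $\Sigma$ accordingly, breaking ties arbitrarily.
For a function $g$ on $\Sigma$ and an integer $r\geq1$, define the seminorm $\var_r$ by
\begin{equation}\label{var}
\var_r(g)^2=\max_{x_1\leq y_1\leq x_2\leq\dots\leq x_r\leq y_r}\ \sum_{t=1}^r|g(x_t)-g(y_t)|^2,
\end{equation}
where the nodes are taken from $\Sigma$.

% Lemma: quadratic variation
\begin{lemma}\label{Lem:var}
For all $v\in X_j$ and all $r\geq1$, we have
\begin{equation*}
\var_r(v)^2\lesssim R\,|v|_{H^1(\Omega_j)}^2,
\end{equation*}
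with a constant independent of $r$.
Moreover, every sequence in~\eqref{var} satisfies $\sum_t|x_t-y_t|^d\lesssim H^d$.
\end{lemma}
\begin{proof}
Let $V$ be the extension in~\eqref{ext}, and write $V_A$ for its mean over a set $A$.
If $x$ is a node of $\bO_j$ and $A$ is a subset of the ball $B(x,2h)$ with measure $\gtrsim h^d$, then
\begin{equation}\label{node}
|v(x)-V_A|^2\lesssim h^{2-d}|V|_{H^1(B(x,2h))}^2.
\end{equation}
To see this, compare both values with the mean over an element of $\Omega_j$ containing $x$, using linearity on the element and the Poincar\'e inequality on the ball.

For two dyadic cubes $Q$ and $Q'$, let $\sigma(Q,Q')$ be the sum of $s^{2-d}$ over all lengths $s=2^lh$ between their side lengths, both ends included.
Thus $\sigma\lesssim R$.
We claim that
\begin{equation}\label{cubes}
|V_Q-V_{Q'}|^2\lesssim\sigma(Q,Q')\,|V|_{H^1(Q\cup Q')}^2
\end{equation}
if the cubes are nested, or if they contain cells that share a face.
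Let $Q'$ be the smaller cube, with side $s'$ and center $x'$.
If $Q'\subset Q$, we average the estimate
\begin{equation*}
|V(x)-V_Q|\lesssim\int_Q|\nabla V(y)|\,|x-y|^{1-d}\,dy
\end{equation*}
of~\cite[Lemma~7.16]{GT:2001} over $x\in Q'$.
The averaged kernel is $\lesssim(s'+|y-x'|)^{1-d}$, and its squared $L^2(Q)$-norm is $\lesssim\sigma(Q,Q')$.
This proves~\eqref{cubes} for nested cubes.
Otherwise, $Q$ contains a dyadic cube $Q''$ of side $s'$ that shares a face with $Q'$.
We then combine the nested case for $Q''\subset Q$ with the Poincar\'e inequality on $Q'\cup Q''$.

Now take cells $q<q'$, and let $U$ be the union of all cells from $q$ to $q'$.
List the maximal dyadic cubes in $U$ in their order as $Q_1,\dots,Q_n$.
The cells of $U$ form an interval of leaves in the dyadic tree.
Hence the side lengths of the $Q_l$ are first nondecreasing and then nonincreasing, and each length occurs at most $2^{d+1}$ times.
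Each $s$ therefore contributes to boundedly many of the numbers $\sigma(Q_l,Q_{l+1})$, and their sum is $\lesssim R$.
Applying~\eqref{cubes} along the chain $q,Q_1,\dots,Q_n,q'$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{segment}
|V_q-V_{q'}|^2\lesssim R\,|V|_{H^1(U)}^2.
\end{equation}
The side lengths also add up to at most a constant times the largest one, so $(\operatorname{diam}U)^d\lesssim|U|$.

Finally, take a sequence in~\eqref{var} and discard the pairs with $x_t=y_t$.
Each node occurs in at most two of the remaining pairs.
By~\eqref{node} and the finite overlap of the balls, replacing $v(x)$ by $V_{q(x)}$ produces errors whose squares add up to $\lesssim h^{2-d}|V|_{H^1(\mathbb{R}^d)}^2$, and $h^{2-d}\leq R$.
After this replacement, only the pairs with $q(x_t)<q(y_t)$ contribute.
Each cell belongs to at most two of their sets $U$, so summing~\eqref{segment} proves the first assertion.
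The second follows by summing $(\operatorname{diam}U)^d\lesssim|U|$, since the pairs within a single cell number $O((H/h)^d)$ and contribute $O(h^d)$ each.
\end{proof}

For $r=1$, Lemma~\ref{Lem:var} bounds the oscillation of $v$, and this is the estimate behind~\cite[Lemma~2]{LPP:2020}.
The gain is that any number of oscillations along the curve can be added up under the same bound.

Given weights $w_x\geq0$ on $\Sigma$ with sum $W>0$, write $\|g\|_w^2=\sum_xw_x|g(x)|^2$.
For $0<s\leq W$, let $x(s)$ be the first node at which the running sum of the weights is at least $s$.
We call
\begin{equation*}
c_t=x(tW/r),\qquad t=1,\dots,r,
\end{equation*}
the \emph{$r$-quantiles} of $w$.
They need not be distinct.
If $W=0$, we let all $c_t$ be one arbitrary node of $\Sigma$.

% Lemma: quantiles
\begin{lemma}\label{Lem:quantile}
Every function $g$ on $\Sigma$ satisfies
\begin{equation*}
\Bigg|\,\|g\|_w-\bigg(\frac Wr\sum_{t=1}^r|g(c_t)|^2\bigg)^{1/2}\Bigg|\leq\left(\frac Wr\right)^{1/2}\var_r(g).
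\end{equation*}
In particular, if $\Sigma\subset\Gamma_{ik}$ and $\Pi$ contains the $r$-quantiles of $w$, then all $v\in X_\Pi$ satisfy
\begin{equation}\label{key}
\|v_i-v_k\|_w^2\lesssim\frac{RW}{r}\,\cE_{ik},
\qquad\textrm{where }\cE_{ik}=|v_i|_{H^1(\Omega_i)}^2+|v_k|_{H^1(\Omega_k)}^2.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $W>0$.
The function $x(s)$ takes the value $x$ on an interval of length $w_x$, so
\begin{equation*}
\|g\|_w^2=\int_0^{W/r}\sum_{t=1}^r|g(x(tW/r-s))|^2\,ds.
\end{equation*}
For each $s$, the nodes $x_t=x(tW/r-s)$ and $y_t=c_t$ form a sequence as in~\eqref{var}.
The first assertion is thus the triangle inequality in $L^2$.
For~\eqref{key}, take $g=v_i-v_k$, which vanishes at every $c_t$, and apply Lemma~\ref{Lem:var} to $v_i$ and $v_k$.
\end{proof}

Inequality~\eqref{key} converts a penalty into corners.
For $d=3$ and $\rho=1$, consider the penalty $h\sum_{x\in\Gamma_{ik}}\eta_x|v_i(x)-v_k(x)|^2$ with nodal parameters $\eta_x>0$; a constant $\eta_x$ gives a lumped form of the penalty of Lee and Park.
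Once $\lceil\sum_x\eta_x\rceil$ quantiles are made corners, this term is bounded by a constant times $\cE_{ik}$ and can be dropped.
That many small Dirichlet sets act like a zeroth-order term is a classical idea in homogenization~\cite{CM:1997}.
Partitions into sets of controlled mass go back to~\cite{BS:1967}, and quantiles along a Hilbert curve are used for resampling in statistics~\cite{GCW:2019}.

We first use constant weights, which correspond to the unpreconditioned dual operator $F=B\tilde A^{-1}B^T$.
Here $B$ is a signed Boolean matrix of full rank that takes the jumps at the nodes of $\Gamma\setminus(\Pi\cup\Gamma_D)$.

% Proposition: unpreconditioned operator
\begin{proposition}\label{Prop:F}
Let $\rho=1$, let $n$ be the largest number of nodes of $\Gamma$ in a closed subdomain, and let $\nu^2\leq m\leq n/2$.
There is a corner set with at most $m$ corners per subdomain such that
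\begin{equation*}
\cond(F)\lesssim\begin{cases}\,(n/m)L & \textrm{for } d=2,\\ \,n/m & \textrm{for } d=3.\end{cases}
\end{equation*}
If $d=3$ and $n$ is attained at a floating subdomain, then $\cond(F)\gtrsim n/m$ for every corner set with at most $m$ corners per subdomain.
\end{proposition}
\begin{proof}
Each node belongs to boundedly many subdomains, so $BB^T\approx I$ and
\begin{equation*}
|Bv|^2\approx\sum_{i<k}\sum_{x\in\Gamma_{ik}}|v_i(x)-v_k(x)|^2.
\end{equation*}
From $\tilde A\lesssim h^{d-2}I$ we get $\lambda_{\min}(F)\gtrsim h^{2-d}$.
On every nonempty $\Gamma_{ik}$, take the $r$-quantiles of $w_x=1$ with $r=\lfloor m/\nu^2\rfloor$.
At most $\nu^2$ pairs $(i,k)$ contribute corners to a given subdomain.
By~\eqref{key},
\begin{equation*}
\lambda_{\max}(F)=\max_v\frac{|Bv|^2}{\ta(v,v)}\lesssim\frac{Rn}{m},
\end{equation*}
which gives the upper bound.

For the lower bound, let $v$ equal $1$ at the nodes of the floating subdomain that are not corners, and let all its other nodal values be $0$.
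Then $\ta(v,v)\lesssim mh$ and $|Bv|^2\gtrsim n$, so $\lambda_{\max}(F)\gtrsim n/(mh)$.
Since each nonempty $\Gamma_{ik}$ contains a corner, Lemma~\ref{Lem:var} with $r=1$ shows that the diagonal entries of $F$ are $\lesssim h^{-1}$.
Hence $\lambda_{\min}(F)\lesssim h^{-1}$.
\end{proof}

For $n\approx(H/h)^{d-1}$ and bounded $m$, the orders in Proposition~\ref{Prop:F} are those of~\cite[Proposition~3]{LPP:2020}.
For $d=3$ and $m=\eta n$, the bound is $1/\eta$, so the fraction of corners takes over the role of the penalty parameter.

With the Dirichlet preconditioner far fewer corners suffice, if their density follows~\eqref{weights}.
We call the decomposition \emph{polyhedral} if each subdomain is the union of boundedly many elements of a conforming shape-regular coarse mesh of simplices, squares, or cubes of diameter $\approx H$, which the fine mesh refines.
A \emph{piece} is a vertex, open edge, or open face of the coarse mesh that contains a node of $\Gamma$.
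On a face we use the weights~\eqref{weights}.
On a piece $G$ of lower dimension we put $w_x=h^{d-2}$ and define $W_G$ and $\|\cdot\|_G$ as before.
Let $\Pi_r$ consist of the $r$-quantiles of all pieces.
It contains the coarse vertices in $\Gamma$, has $\lesssim r$ corners per subdomain, and depends only on the geometry.

We need some standard facts about a finite element function $u$ on a coarse element $K$; see~\cite[Chapter~4]{TW:2005}.
First, $|u|_{H^{1/2}(\partial K)}\lesssim|u|_{H^1(K)}$, and the reverse inequality holds if $u$ is discrete harmonic in $K$.
Next, for a piece $G\subset\partial K$, let $\theta_Gu$ agree with $u$ at the nodes of $G$ and vanish at all other nodes.
If $G$ is a face, splitting the double integral that defines the seminorm gives
\begin{equation}\label{H00}
|\theta_Gu|_{H^{1/2}(\partial K)}^2\approx|\theta_Gu|_{H^{1/2}(G)}^2+\|u\|_G^2.
\end{equation}
Finally, let $d=3$ and $\|u\|_{H^1(K)}^2=|u|_{H^1(K)}^2+H^{-2}\|u\|_{L^2(K)}^2$.
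The edge and face estimates of~\cite[Section~4.6]{TW:2005} state that $\|u\|_{L^2(G)}^2\lesssim L\|u\|_{H^1(K)}^2$ for an edge, and that $|\theta_Gu|_{H^{1/2}(\partial K)}^2\lesssim L^2\|u\|_{H^1(K)}^2$ for a face.
With~\eqref{H00}, they imply
\begin{equation}\label{edgeface}
\|u\|_G^2\lesssim\begin{cases}\,L\,\|u\|_{H^1(K)}^2 & \textrm{if $G$ is an edge},\\ \,L^2\|u\|_{H^1(K)}^2 & \textrm{if $G$ is a face}.\end{cases}
\end{equation}

% Proposition: polyhedral subdomains
\begin{proposition}\label{Prop:poly}
For a polyhedral decomposition, arbitrary coefficients $\rho_j>0$, and every $r\geq1$, we have
\begin{equation*}
\kappa(\Pi_r)\lesssim\begin{cases}
\,1+\frac1r\left(1+\ln\frac Hh\right)^2 & \textrm{for } d=2,\\[2pt]
\,1+\frac1r\,\frac Hh\left(1+\ln\frac Hh\right) & \textrm{for } d=3.
\end{cases}
\end{equation*}
Hence~\eqref{law} holds under the hypotheses of Proposition~\ref{Prop:lower}.
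\end{proposition}
\begin{proof}
Let $v\in X_{\Pi_r}$, let $G\subset\bO_i\cap\bO_k$ be a piece, and put $g=v_i-v_k$.
We claim that
\begin{equation}\label{piece}
|\theta_Gg|_i^2\lesssim|g|_{H^{1/2}(G)}^2+\sum_{G'\subset\overline G}\|g\|_{G'}^2,
\end{equation}
where $G'$ runs over pieces and the first term is present only if $G$ is a face.
If $G$ is not a face, the extension $\sum_{x\in G}g(x)\phi_x$ proves~\eqref{piece}.
If $G$ is a face of the coarse element $K\subset\bO_i$, we extend $\theta_Gg$ discrete harmonically into $K$ and by zero to the rest of $\Omega_i$, and use~\eqref{H00}.
On $G$, the difference $g-\theta_Gg$ is the trace of $\sum_{x\in\partial G}g(x)\phi_x$, whose energy is $\lesssim h^{d-2}\sum_{x\in\partial G}|g(x)|^2$.
This gives~\eqref{piece} for faces as well.

The first term in~\eqref{piece} is $\lesssim\cE_{ik}$ by the trace theorem.
Since $W_{G'}\lesssim H^{d-2}L$ for every piece, \eqref{key} bounds the other terms by a constant times $(\Lambda/r)\cE_{ik}$.
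The function $\delta_k$ is constant on each piece.
Thus, on $\Gamma_i$, the function $(Pv)_i$ is a sum of boundedly many terms $\delta_k|_G\,\theta_G(v_i-v_k)$.
By~\eqref{scaling},
\begin{equation*}
\ta(Pv,Pv)\lesssim\left(1+\frac\Lambda r\right)\sum_{\Gamma_{ik}\neq\varnothing}\min\{\rho_i,\rho_k\}\,\cE_{ik}
\lesssim\left(1+\frac\Lambda r\right)\ta(v,v).
\end{equation*}
Choosing $r$ proportional to $m$ and using Proposition~\ref{Prop:lower}(i), we obtain~\eqref{law}.
\end{proof}

The same corners work for elasticity.
Let $d=3$, let the functions be vector-valued, and replace the energy by
\begin{equation*}
\ta(v,v)=\sum_j\int_{\Omega_j}2\mu_j|\varepsilon(v_j)|^2+\lambda_j(\nabla\cdot v_j)^2\,dx,
\qquad\mu_j>0,\quad 0\leq\lambda_j\lesssim\mu_j,
\end{equation*}
where $\varepsilon$ is the symmetric gradient.
A corner ties all three components, and $P$ is defined with $\rho_j=\mu_j$ and with extensions of least elastic energy.
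If $\Gamma_D$ is empty, we work modulo rigid motions.

% Proposition: elasticity
\begin{proposition}\label{Prop:elast}
For this elasticity problem on a polyhedral decomposition, there is a constant $r_0$ such that $\kappa(\Pi_r)\lesssim1+\Lambda/r$ for all $r\geq r_0$.
For constant Lam\'e parameters and the grid of Proposition~\ref{Prop:lower}, the lower bound (i) of that proposition holds for every corner set for which $\tilde A$ is invertible.
\end{proposition}
\begin{proof}
If $H/h$ is below a given constant, every node of a piece $G$ has weight at least $W_G/r_0$ for a suitable $r_0$.
Then $\Pi_r=\Gamma$ and $P=0$.
So we may assume that $H/h$ is large.

Let $v\in X_{\Pi_r}$, let $G\subset\bO_i\cap\bO_k$ be an edge or a face, and put $g=v_i-v_k$ and
\begin{equation*}
\cE=\|\varepsilon(v_i)\|_{L^2(\Omega_i)}^2+\|\varepsilon(v_k)\|_{L^2(\Omega_k)}^2.
\end{equation*}
Choose coarse elements $K_i\subset\bO_i$ and $K_k\subset\bO_k$ that contain $G$.
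By Korn's inequality on these elements, $g=\xi+z_i-z_k$ on $G$, where $\xi$ is a rigid motion and $\|z_i\|_{H^1(K_i)}^2+\|z_k\|_{H^1(K_k)}^2\lesssim\cE$.
Let $M$ be the maximum of $|\xi|$ on $\overline G$.
The Lipschitz constant of $\xi$ on $G$ is $\lesssim M/H$.
The second assertion of Lemma~\ref{Lem:var} and H\"older's inequality therefore give $\var_r(\xi)^2\lesssim r^{1/3}M^2$.
Coarse elements satisfy~\eqref{ext}, so the first assertion applies to $z_i$ and $z_k$.
By Lemma~\ref{Lem:quantile},
\begin{equation}\label{el1}
\|g\|_G^2\lesssim\frac\Lambda r\,\cE+r^{-2/3}W_GM^2.
\end{equation}

The maximum $M$ is attained at a vertex of $G$, and $|\xi|\geq M/2$ on the part of $G$ within a fixed multiple of $H$ from that vertex.
This part carries a fixed fraction of $W_G$.
Using~\eqref{edgeface}, we find
\begin{equation*}
W_GM^2\lesssim\|\xi\|_G^2\lesssim\|g\|_G^2+L^2\cE.
\end{equation*}
We insert this into~\eqref{el1} and absorb $\|g\|_G^2$ by taking $r_0$ large.
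Since $r^{-2/3}L^2\leq1+L^3/r\lesssim1+\Lambda/r$, the result is $\|g\|_G^2\lesssim(1+\Lambda/r)\cE$.

If $G$ is a face, then $w_x\gtrsim h^2/H$, and the trace theorem gives
\begin{equation*}
|g|_{H^{1/2}(G)}^2\lesssim\cE+HM^2\lesssim\cE+\frac{h^2}{H}\sum_{x\in G}|\xi(x)|^2\lesssim\cE+\|g\|_G^2.
\end{equation*}
As $g$ vanishes at the coarse vertices, all terms on the right of~\eqref{piece} are $\lesssim(1+\Lambda/r)\cE$.
The least elastic energy of an extension into $\Omega_i$ is $\lesssim\mu_i|\cdot|_i^2$, and we conclude as in Proposition~\ref{Prop:poly}.

For the lower bound, multiply $\chi$ in the proof of Proposition~\ref{Prop:lower} by a constant unit vector.
The function $u$ there vanishes on a fixed central part of the face of $\Omega_2$ opposite to $G$.
Korn's inequality gives $|u|_{H^1(\Omega_2)}\lesssim\|\varepsilon(u)\|_{L^2(\Omega_2)}$, so~\eqref{test} remains valid.
\end{proof}

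We return to the scalar equation and no longer assume that the decomposition is polyhedral.
The sets $\Gamma_{ik}$ may now be very irregular, and the geometry enters only through the energy of the scaling functions,
\begin{equation}\label{Theta}
\Theta=\max_{i\neq k}\frac{\rho_i\,|\delta_k|_i^2}{\min\{\rho_i,\rho_k\}}.
\end{equation}

% Proposition: irregular subdomains
\begin{proposition}\label{Prop:irregular}
Let the subdomains satisfy the standing assumptions, including~\eqref{ext}.
\begin{itemize}
\item[(i)] Every corner set satisfies $\kappa(\Pi)\lesssim1+R\Theta$.
For each $m\geq\nu^2$, there is a corner set with at most $m$ corners per subdomain and $\kappa(\Pi)\lesssim1+R\Theta/m$.
\item[(ii)] Let $d=3$, and suppose that the maximum in~\eqref{Theta} is attained at a pair for which $\Omega_k$ is floating and $\rho_k\leq\rho_i$; this is automatic for the Neumann Laplacian.
Then every corner set with at most $m$ corners per subdomain satisfies $\kappa(\Pi)\gtrsim1+R\Theta/m$.
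If $\Pi_0$ is any corner set with boundedly many corners per subdomain and $m\geq\nu^2$, it follows that
\begin{equation*}
\min\{\kappa(\Pi): \Pi \textrm{ has at most $m$ corners per subdomain}\}\approx1+\frac{\kappa(\Pi_0)}{m}.
\end{equation*}
\end{itemize}
\end{proposition}
\begin{proof}
For $u\in X_i$, the energy $|u|_{H^1(\Omega_i)}^2$ is equivalent to $h^{d-2}\sum|u(x)-u(y)|^2$, with the sum over the edges $xy$ of the elements of $\Omega_i$.
Let $T_i$ be the Schur complement of this graph Laplacian onto $\Gamma_i$.
Eliminating a node $z$ adds $\gamma_{xz}\gamma_{zy}/\sum_{z'}\gamma_{zz'}$ to the edge weight $\gamma_{xy}$, so $T_i$ is again a graph Laplacian.
Thus there are $\gamma_{xy}\geq0$ with
\begin{equation}\label{network}
|g|_i^2\approx g^TT_ig=\sum_{\{x,y\}\subset\Gamma_i}\gamma_{xy}|g(x)-g(y)|^2.
\end{equation}
For each ordered pair $(i,k)$ with $\Gamma_{ik}\neq\varnothing$, define the weights
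\begin{equation}\label{flux}
w_x=\sum_{y\in\Gamma_i}\gamma_{xy}|\delta_k(x)-\delta_k(y)|^2=2\delta_k(x)(T_i\delta_k)(x)-(T_i\delta_k^2)(x),\qquad x\in\Gamma_{ik}.
\end{equation}
Their sum is $W\lesssim|\delta_k|_i^2$.

Let $v\in X_\Pi$, and let $V$ be the extension of $v_k$ from~\eqref{ext}.
Define $\hat v\in X_i$ by $\hat v(x)=v_k(x)$ on $\Gamma_{ik}$ and by $\hat v(x)=V_{B(x,h)}$ at the other nodes.
For a mesh edge $xy$, we compare $\hat v(x)$ and $\hat v(y)$ with $V_{B(y,h)}$.
By~\eqref{node} and the Poincar\'e inequality,
\begin{equation*}
h^{d-2}|\hat v(x)-\hat v(y)|^2\lesssim|V|_{H^1(B(x,3h))}^2.
\end{equation*}
Summing over the edges, we see that $g=v_i-\hat v$ satisfies $|g|_i^2\lesssim\cE_{ik}$.
It equals $v_i-v_k$ on $\Gamma_{ik}$.

We apply~\eqref{network} to $\delta_kg$.
A pair $\{x,y\}$ contributes only if one of its nodes, say $x$, lies in $\Gamma_{ik}$.
For such a pair we write
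\begin{equation*}
(\delta_kg)(x)-(\delta_kg)(y)=(\delta_k(x)-\delta_k(y))\,g(x)+\delta_k(y)\,(g(x)-g(y)).
\end{equation*}
Together with~\eqref{scaling}, this yields
\begin{equation}\label{product}
\rho_i|\delta_k(v_i-v_k)|_i^2\lesssim\rho_i\|v_i-v_k\|_w^2+\min\{\rho_i,\rho_k\}\,\cE_{ik}.
\end{equation}
For any corner set, $v_i-v_k$ vanishes at some node of $\Gamma_{ik}$, and Lemma~\ref{Lem:var} gives $\|v_i-v_k\|_w^2\lesssim RW\cE_{ik}$.
Now let $\Pi$ consist of the $r$-quantiles of the weights~\eqref{flux} for all ordered pairs, with $r=\lfloor m/\nu^2\rfloor$.
This set has at most $m$ corners per subdomain, and~\eqref{key} improves the bound to $(RW/r)\cE_{ik}$.
Since $\rho_iW\lesssim\Theta\min\{\rho_i,\rho_k\}$, summing~\eqref{product} over the pairs proves both statements in (i).

For (ii), let $(i,k)$ be the maximizing pair.
Take $v_k=1-\sum_c\phi_c$, with the sum over the corners in $\bO_k$, and $v_j=0$ for $j\neq k$.
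Then $v\in X_\Pi$ and $\ta(v,v)\lesssim\rho_kmh$.
On $\Gamma_i$ we have
\begin{equation*}
\delta_k=-(Pv)_i+\sum_{c\in\Pi\cap\Gamma_{ik}}\delta_k(c)\phi_c.
\end{equation*}
By~\eqref{scaling} and $\kappa(\Pi)\geq1$, it follows that
\begin{equation*}
\rho_k\Theta=\rho_i|\delta_k|_i^2\lesssim\ta(Pv,Pv)+\rho_kmh\lesssim\kappa(\Pi)\rho_kmh.
\end{equation*}
This is the lower bound.
Combined with (i), it shows that $\kappa(\Pi_0)\approx1+R\Theta$ and that the minimum is $\approx1+R\Theta/m$, which gives the last assertion.
\end{proof}

By the second expression in~\eqref{flux}, the weights cost two local solves with a graph Laplacian for each neighbor.
For a polyhedral decomposition, \eqref{piece} with $g=1$ gives $\Theta\lesssim H^{d-2}L$.
The coarse vertices alone then yield $\kappa\lesssim\Lambda$, which for $d=3$ is one logarithm below the classical bound and is sharp by Proposition~\ref{Prop:lower}.

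It remains to show that the additional corners do not force a large global solve.
The coarse matrix $S_c$ acts on corner values $u$ that vanish on $\Gamma_D$, and $u^TS_cu$ is the least energy of a function in $X_\Pi$ with these values.
As in wire basket methods~\cite{DSW:1994}, we compare it with the matrix $D$ defined by
\begin{equation*}
u^TDu=\min_{(t_j)}\ h\sum_j\rho_j\sum_{c\in\Pi\cap\bO_j}|u(c)-t_j|^2,
\end{equation*}
where $t_j=0$ unless $\Omega_j$ is floating.
The quadratic form in $(u,t)$ has a diagonal $u$-block.
Eliminating this block reduces a system with $D$ to a sparse system with one unknown per floating subdomain.

% Proposition: coarse problem
\begin{proposition}\label{Prop:coarse}
Consider the scalar equation with $d=3$ on a polyhedral decomposition in which every subdomain is floating or has a coarse face in $\Gamma_D$.
For $\Pi=\Pi_r$ and arbitrary $\rho_j>0$, we have
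\begin{equation*}
u^TS_cu\lesssim u^TDu\lesssim\left(1+\frac{rhL}{H}\right)u^TS_cu\quad\textrm{for all }u.
\end{equation*}
\end{proposition}
\begin{proof}
The first inequality follows from the choice $v_j=t_j+\sum_c(u(c)-t_j)\phi_c$.

For the second, let $v$ be the extension of $u$ of least energy.
Let $t_j$ be the mean of $v_j$ if $\Omega_j$ is floating, and put $z=v_j-t_j$ in either case.
The Poincar\'e or Friedrichs inequality gives $\|z\|_{H^1(K)}\lesssim|v_j|_{H^1(\Omega_j)}$ for each coarse element $K\subset\bO_j$.
Since $z$ has a zero, Lemma~\ref{Lem:var} gives $h|z(x)|^2\lesssim|v_j|_{H^1(\Omega_j)}^2$ at every node.
This handles the coarse vertices, and all corners if $H/h$ is bounded.

Otherwise, $W_G\approx H$ for an edge and $W_G\approx HL$ for a face.
In both cases~\eqref{edgeface} shows that $\|z\|_G^2/W_G\lesssim(L/H)|v_j|_{H^1(\Omega_j)}^2$.
By Lemmas~\ref{Lem:var} and~\ref{Lem:quantile}, the quantiles of $G$ satisfy
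\begin{equation*}
h\sum_{t=1}^r|z(c_t)|^2\leq\frac{2rh}{W_G}\|z\|_G^2+2h\var_r(z)^2\lesssim\left(1+\frac{rhL}{H}\right)|v_j|_{H^1(\Omega_j)}^2.
\end{equation*}
We multiply by $\rho_j$ and sum over the pieces and the subdomains.
\end{proof}

In the setting of Proposition~\ref{Prop:coarse}, take $r\approx\Lambda$, so that $\kappa(\Pi_r)\lesssim1$ and $\cond(D^{-1}S_c)\lesssim L^2$.
Then $O(L)$ Chebyshev steps preconditioned by $D$ define a symmetric matrix between $\frac12S_c^{-1}$ and $\frac32S_c^{-1}$; such inexact coarse solves were used in~\cite{T:2007}.
The matrix $\tilde A^{-1}$ is the sum of a positive semidefinite local part and $\Psi S_c^{-1}\Psi^T$, where $\Psi$ is the extension of least energy.
Replacing $S_c^{-1}$ by its approximation therefore increases the condition number of BDDC by a factor of at most three.

The resulting preconditioner has a condition number bounded independently of $H$, $h$, and the coefficients, and it uses no penalty term.
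After $O(\Lambda)$ local solves per subdomain to form $S_c$, each application takes a fixed number of independent subdomain solves and $O(L)$ coarse steps.
A coarse step consists of $O((H/h)^2L^2)$ operations per subdomain and one sparse solve with at most one unknown per subdomain.

% References
\end{document}
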